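# A Direct Proof of Conjugacy for an Extension of the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the conjugacy theorem of Hjort and Ongaro. The priors concerned have finitely many fixed atoms and a random finite number of further atoms, drawn independently from a diffuse distribution. The weights are Dirichlet, with a common parameter for the random atoms. Using the symmetry of these atoms at the outset reduces the posterior calculation to multiplying a Dirichlet density by one of its coordinates. No allocation variable, auxiliary variable or transform is needed. The sample space is arbitrary, and no moment condition is placed on the number of atoms.

## 1. Background and introduction

Hjort and Ongaro [6] generalised the Dirichlet process of Ferguson [5] by attaching symmetric Dirichlet weights to a random number of i.i.d. locations. Their main theorem shows that the family becomes conjugate once fixed atoms are allowed, and gives the updating rules. Related models are now known as mixtures of finite mixtures; see [8] and [2].

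The purpose of this note is to prove that theorem, in full generality, by one short calculation. The proof in [6], which follows [9], first determines the posterior distribution of all the labelled weights and locations. This is a mixture with one component for each atom that might have produced the observation, and symmetry is used at the end to show that all components give the same random measure. We use symmetry first, so that the mixture never arises.

The tools are classical. Reading off a posterior from the identity (1.2) below goes back to [5]; see [4] and [7] for its formulation as a Mecke equation. Replacing a sum over exchangeable points by a multiple of one term is the usual first step in finding a Palm distribution. Sums over atoms and reweighted Dirichlet distributions also occur in formula (4.6) of [6]. What we contribute is an arrangement of these tools that makes the intermediate posterior calculations unnecessary.

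We first fix some notation. For positive $b_1,\ldots,b_d$, the distribution $\mathrm{Dir}_d(b_1,\ldots,b_d)$ has density $\Gamma(\sum b_i)\prod\{w_i^{b_i-1}/\Gamma(b_i)\}$ on the simplex. Since $\Gamma(t+1)=t\Gamma(t)$,

$$
w_i\,\mathrm{Dir}_d(b_1,\ldots,b_d)(\mathrm dw)=\frac{b_i}{b_1+\cdots+b_d}\,\mathrm{Dir}_d(b_1,\ldots,b_i+1,\ldots,b_d)(\mathrm dw). \tag{1.1}
$$

This also holds for $d=1$, when both sides are the unit mass at 1.

Probability measures on the sample space $(\mathcal X,\mathcal A)$ carry the $\sigma$-field generated by the maps $P\mapsto P(A)$. That $X$ is an observation from the random measure $P$ means that

$$
\Pr\{X\in A,\,P\in B\}=\mathrm E[P(A)I_B(P)] \tag{1.2}
$$

for all measurable $A$ and $B$, where $I_B$ is the indicator of $B$. A distribution is diffuse if every single point is a measurable set of probability zero.

Section 2 proves the theorem and deduces the posterior for a sample of size $n$. Section 3 compares the proof with other derivations.

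## 2. The posterior process

### 2.1. A single observation

We write $\tau$ for the positive parameter $a/\lambda$ of [6].

THEOREM (Hjort and Ongaro). *Let $P_0$ be a diffuse distribution on an arbitrary space $(\mathcal X,\mathcal A)$. Fix $r\ge0$ distinct points $x_1,\ldots,x_r$ and positive numbers $k_1,\ldots,k_r,\tau$, and put $k=\sum_{i=1}^r k_i$. Let $M$ have distribution $p(m)$ on $\{0,1,\ldots\}$, with $M+r\ge1$ almost surely, and let*

$$
P=\sum_{i=1}^r\gamma_i\delta_{x_i}+\sum_{j=1}^M\beta_j\delta_{\xi_j},
\qquad
(\boldsymbol\gamma,\boldsymbol\beta)\,|\,M\sim\mathrm{Dir}_{r+M}(k_1,\ldots,k_r,\tau,\ldots,\tau). \tag{2.1}
$$

*Here and below, $\xi_1,\xi_2,\ldots$ are i.i.d. from $P_0$ and independent of the weights and of the number of atoms. If $X$ is an observation from $P$, a version of the distribution of $P$ given $X=x$ is as follows.*

1. *For $x\notin\{x_1,\ldots,x_r\}$ it is the distribution $Q'_x$ of*
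$$
\sum_{i=1}^r\gamma'_i\delta_{x_i}+\gamma'_{r+1}\delta_x+\sum_{j=1}^{M'}\beta'_j\delta_{\xi_j},
$$
*where*
$$
\Pr\{M'=m\}\propto p(m+1)\frac{m+1}{k+(m+1)\tau},\qquad m=0,1,\ldots,
$$
$$
(\boldsymbol\gamma',\boldsymbol\beta')\,|\,M'\sim\mathrm{Dir}_{r+1+M'}(k_1,\ldots,k_r,\tau+1,\tau,\ldots,\tau).
$$

2. *For $x=x_\ell$ it is the distribution $Q''_\ell$ of*
$$
\sum_{i=1}^r\gamma''_i\delta_{x_i}+\sum_{j=1}^{M''}\beta''_j\delta_{\xi_j},
$$
*where*
$$
\Pr\{M''=m\}\propto \frac{p(m)}{k+m\tau},\qquad m=0,1,\ldots,
$$
$$
(\boldsymbol\gamma'',\boldsymbol\beta'')\,|\,M''\sim\mathrm{Dir}_{r+M''}(k_1,\ldots,k_\ell+1,\ldots,k_r,\tau,\ldots,\tau).
$$

Both posteriors are again of the form (2.1), so the class is conjugate. When $M=0$ almost surely, case 1 has probability zero and the corresponding terms below are dropped. The expression defining $Q'_x$ makes sense for every $x$ and is jointly measurable in $x$ and its random elements, so $Q'_x(B)$ is measurable in $x$ by Fubini's theorem.

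PROOF. Given $M$, permuting the pairs $(\beta_j,\xi_j)$, $j\le M$, changes neither $P$ nor the joint distribution of the weights and locations. The $M$ random atoms therefore contribute equally when (2.1) is inserted for $P(A)$ in (1.2), and

$$
\Pr\{X\in A,\,P\in B\}=\sum_{\ell=1}^r\delta_{x_\ell}(A)\,\mathrm E[\gamma_\ell I_B(P)]+\mathrm E[M\beta_1\,\delta_{\xi_1}(A)I_B(P)], \tag{2.2}
$$

with $M\beta_1$ read as zero when $M=0$.

Absorb the factor $\gamma_\ell$, or the factor $M\beta_1$, into the distribution of $(M,\boldsymbol\gamma,\boldsymbol\beta)$. The independent $\xi_j$'s are unaffected. By (1.1), the part of this distribution on $\{M=m\}$ becomes, respectively,

$$
p(m)\frac{k_\ell}{k+m\tau}\,\mathrm{Dir}_{r+m}(k_1,\ldots,k_\ell+1,\ldots,k_r,\tau,\ldots,\tau),
$$
$$
p(m)\frac{m\tau}{k+m\tau}\,\mathrm{Dir}_{r+m}(k_1,\ldots,k_r,\tau+1,\tau,\ldots,\tau).
$$

These measures are the distributions of $(M'',\boldsymbol\gamma'',\boldsymbol\beta'')$ and $(M'+1,\boldsymbol\gamma',\boldsymbol\beta')$, multiplied by their total masses, say $c_\ell\le1$ and $c_0\le1$. In the last term of (2.2), integrate last over $\xi_1=x$; the weight $\beta_1$ then plays the part of $\gamma'_{r+1}$, and $\xi_2,\xi_3,\ldots$ remain random. This gives

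$$
\Pr\{X\in A,\,P\in B\}=\sum_{\ell=1}^r c_\ell\,\delta_{x_\ell}(A)\,Q''_\ell(B)+c_0\int_A Q'_x(B)\,\mathrm dP_0(x). \tag{2.3}
$$

Taking $B$ to be the whole space shows that $X$ has distribution $\mu=\sum_{\ell=1}^r c_\ell\delta_{x_\ell}+c_0P_0$. Since $P_0\{x_1,\ldots,x_r\}=0$, the right hand side of (2.3) equals $\int_AQ_x(B)\,\mathrm d\mu(x)$, where $Q_x=Q''_\ell$ for $x=x_\ell$ and $Q_x=Q'_x$ elsewhere. This is the defining property of the conditional distribution of $P$ given $X$. □

REMARK 1. The proof explains each part of the updating rule. The added 1 and the denominator $k+m\tau$ come from (1.1). The factor $m+1$ in case 1 counts the random atoms that could have been observed, and the shift in $p$ records that one of them has become fixed.

REMARK 2. Diffuseness enters only after (2.3). Suppose $P_0$ has atoms, with single points still measurable. Then (2.3) shows that case 1 is unchanged, while the posterior at $x_\ell$ is the mixture of $Q''_\ell$ and $Q'_{x_\ell}$ with weights proportional to $c_\ell$ and $c_0P_0\{x_\ell\}$.

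### 2.2. Several observations

In this subsection only, we assume that the diagonal of $\mathcal X\times\mathcal X$ is measurable, so that ties are events. We write $y^{[n]}=y(y+1)\cdots(y+n-1)$, with $y^{[0]}=1$.

COROLLARY. *Let $P$ be as in the Theorem and let $X_1,\ldots,X_n$ be i.i.d. from $P$, given $P$. Suppose that $x_i$ occurs $n_i\ge0$ times, and that the other observations take $s\ge0$ distinct values $v_1,\ldots,v_s$, with frequencies $n_{r+1},\ldots,n_{r+s}$. For almost every sample, the posterior is of the form (2.1), with parameter $k_i+n_i$ at $x_i$, parameter $\tau+n_{r+i}$ at $v_i$, the same $\tau$ and $P_0$, and a number $M^\star_n$ of random atoms satisfying*

$$
\Pr\{M^\star_n=m\}\propto p(m+s)\,\frac{(m+1)^{[s]}}{\{k+(m+s)\tau\}^{[n]}},\qquad m=0,1,\ldots. \tag{2.4}
$$

PROOF. For $n=0$ this is the prior. Assume the claim for $n$, and apply the Theorem to the current posterior, whose fixed atoms have parameters summing to $k+s\tau+n$.

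An observation at a fixed atom raises its parameter by one and divides (2.4) by $k+(m+s)\tau+n$. This gives (2.4) for $(n+1,s)$.

A new value creates a fixed atom with parameter $\tau+1$. It replaces $m$ by $m+1$ in (2.4) and then multiplies by $(m+1)/\{k+(m+s+1)\tau+n\}$. As $(m+1)(m+2)^{[s]}=(m+1)^{[s+1]}$, this gives (2.4) for $(n+1,s+1)$. □

For $r=0$ and $n\ge1$, cancelling the factor $m+s$ in (2.4) gives the formula in the Corollary of [6]. Their generalised Dirichlet process corresponds to a zero-truncated Poisson distribution $p$.

## 3. Comparison with other derivations

We consider the three other routes to the result that are known to us.

*Conditioning on labelled atoms.* This is the route of [6]; we know [9] only through the account given there. Lemma 2 of [6] represents the observation by a random index. Lemma 3 proposes the posterior of $M$, and then that of the labelled weights and locations given $M$, and checks each by evaluating both sides of an integral equation. A final argument collapses the resulting mixture.

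The proof above has no random index, no separate calculation for $M$ and no mixture, and its formulae are derived rather than verified. The saving is possible because the labelled posterior is more than the theorem requires. Reweighting by $M\beta_1$ and setting $\xi_1=x$ does not in general produce that posterior, but it produces the same distribution for $P$.

*Mixtures of Dirichlet processes.* Given $M$ and the locations, $P$ is a Dirichlet process with parameter measure $\sum k_i\delta_{x_i}+\tau\sum\delta_{\xi_j}$. One may therefore start from the conjugacy results of Ferguson [5] and Antoniak [1]. It then remains to find the posterior of this random parameter measure, which calls for a symmetry and conditioning argument like the one above. Our proof uses only the finite-dimensional identity (1.1) in place of those results.

*General posterior theory.* Argiento and De Iorio [2] treat normalised i.i.d. jumps, and Beraha et al. [3] allow interacting locations, using Palm calculus and Laplace functionals. Both describe the posterior conditionally on an auxiliary variable. To recover the formulae above one must specialise to Gamma jumps, normalise and integrate that variable out. Pitman [10] treats species sampling priors through size-biased permutations and random partitions, and Miller and Harrison [8] obtain the partition distribution, the predictive rule and the posterior of the number of atoms for symmetric Dirichlet weights. These works go beyond the Theorem in other directions, but the results mentioned concern priors without fixed atoms. The proof above covers arbitrary fixed atoms and parameters $k_i$ directly, using only symmetry, Fubini's theorem and $\Gamma(t+1)=t\Gamma(t)$.
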